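# A sharp threshold on tariff heterogeneity for variational equilibria of charging games with transformer constraints

Claude

*Autonomous unpublished manuscript*

**Abstract**—We study $N$ electric vehicles that charge over $n$ time slots, pay affine tariffs with different slopes, and are partitioned among capacity-limited transformers. We determine, up to a constant factor, how much the slopes may differ before the variational equilibrium can cease to be unique. The critical relative spread is $1/\Gamma$, where $\Gamma=\min\{n^2,(Nn)^{1/3},N^{4/9}\}$. The exponent $4/9$ becomes $1/2$ if the total load is also capped. Below a small constant times $1/\Gamma$, the equilibrium is unique, computable in polynomial time, and reached by a decentralized scheme that solves a sequence of potential games. This covers non-monotone games and, at a fixed horizon, every population size. For large $\Gamma$, two tariffs with spread $O(1/\Gamma)$ can produce several equilibria. For every fixed $\varepsilon\in(0,1)$, if the horizon grows as a fixed power of $N$, computing an exact equilibrium is PPAD-hard at spread $\Gamma^{\varepsilon-1}$.

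## I. INTRODUCTION

A network operator can keep selfish users within shared capacity limits by pricing those limits. If all users of a constraint pay the same price for it, the outcome is a *variational equilibrium* [3]. Vehicle charging [2] is a standard application, and decentralized algorithms for it are given in [1], [4], [5]. Their convergence proofs rest on monotonicity of the game.

The charging model of Paccagnan, Gentile, Parise, Kamgarpour and Lygeros [1] allows vehicles to have tariffs with different slopes, and introduces constraints at local transformers. Their numerical study uses equal slopes. This matters, because monotonicity can fail once the relative spread of the slopes is of order $N^{-1/2}$ (Lemma 1). For two fixed, different tariffs in equal shares, the convergence theorem of [1] therefore says nothing about a large population. We ask how much heterogeneity a common capacity price can really accommodate.

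Without coupling constraints, any amount is harmless. The game is then an atomic splittable congestion game on polymatroids, whose equilibrium is unique and efficiently computable for player-specific affine costs [9]; see also [8]. Hardness is known for player-specific routing on general networks [10], and degree thresholds for network Cournot games appear in [11]. Tolls that induce an optimal flow among heterogeneous users are studied in [12], whereas our prices must vanish on slack constraints. That rescaling individual costs changes the variational equilibrium goes back to [6] and is discussed in [7]. To our knowledge, no matching bounds on the admissible heterogeneity were known.

This paper gives such bounds. First, we prove uniqueness and convergence below the threshold $1/\Gamma$. The algorithm freezes the asymmetric part of the game, a classical idea [13]. The new ingredient is an estimate for electrical flows that makes this iteration a contraction, in the $\ell_3$ norm in the two delicate regimes. Second, we show that the threshold is sharp. A saturated transformer that serves two tariffs can sense the load in one slot and move energy between others, without changing the load it senses. Enough such devices form an amplifier, and amplifiers can simulate the PPAD-complete problem of [14].

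Section II states the model. Section III relates it to electrical networks. Section IV treats games below the threshold, and Section V games above it.

*Notation:* $\|\cdot\|_p$ is the $\ell_p$ norm, $\mathbb 1$ is the vector of ones, and $y_+=\max\{y,0\}$. The projection of $\mathbb R$ onto $[-1,1]$ is written $\operatorname{clip}$.

## II. PROBLEM FORMULATION

Vehicle $i\in\{1,\dots,N\}$ has a set of available slots $\mathcal W^i\subseteq\{1,\dots,n\}$, called its window, and chooses a profile in

$$\mathcal X^i=\Big\{x^i\in\mathbb R^n:\ 0\le x^i_t\le\bar x^i,\quad x^i_t=0\ \text{for }t\notin\mathcal W^i,\quad \textstyle\sum_t x^i_t=\theta^i\Big\}.$$

Let $s(x)=\sum_i x^i$. The vehicles are partitioned into sets $\mathcal N_h$, one per transformer, and

$$\textstyle\sum_{i\in\mathcal N_h}x^i_t\le K^h_t\qquad\text{for all }h,t. \tag{1}$$

We consider two models. The first has only the coupling constraints (1). The second also has the *grid cap*

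$$s_t(x)\le K_t\qquad\text{for all }t. \tag{2}$$

The polytope $\mathcal Q$ of profiles satisfying all constraints is assumed non-empty.

As in [1], vehicle $i$ pays the unit price $\alpha^i(d_t+s_t/N)/\kappa+\beta^i$ in slot $t$, where $\alpha^i,\kappa>0$ and $d$ is the normalized background demand. The intercept $\beta^i$ adds only a constant to its bill. Set $D=Nd$, scale all bills by one common factor, and normalize $\min_i\alpha^i=1$. The costs and their own-strategy gradients become

$$J^i(x)=\alpha^i\,(D+s(x))^\top x^i,\qquad F^i(x)=\alpha^i\,(D+s(x)+x^i).$$

The *spread* of the game is $\delta=\max_i\alpha^i-1$.

*Definition 1 (Variational equilibrium):* A point $x\in\mathcal Q$ is a variational equilibrium (VE) if $\sum_iF^i(x)^\top(y^i-x^i)\ge0$ for all $y\in\mathcal Q$. □

*Definition 2 (Threshold):* Let

$$\Gamma(N,n)=\min\{n^2,\ (Nn)^{1/3},\ N^{\gamma}\},$$

where $\gamma=4/9$ without the grid cap and $\gamma=1/2$ with it. □

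*Lemma 1 (Range of monotonicity):* The operator $F$ is strongly monotone if $\delta<2/\sqrt N$. It is not monotone if half of the slopes equal $1$, half equal $1+\delta$, and $6/\sqrt N\le\delta\le1$.

*Proof:* The linear part of $F$ acts on each slot separately, with quadratic form $\sum_i\alpha^iy_i^2+(\sum_i\alpha^iy_i)(\sum_iy_i)$. This is at least $\|y\|_2^2+(\mathbb 1^\top y)^2-\delta\sqrt N\,\|y\|_2|\mathbb 1^\top y|$, which proves the first claim. For the second, take $y_i=-(1+\delta/2)$ on the first half and $y_i=1$ on the second. The form is then at most $17N/8-N^2\delta^2/16<0$. ■

*Remark 1:* The costs $J^i/\alpha^i$ have a convex potential, so *some* generalized Nash equilibrium can always be found by convex programming [6]. In general it prices the same constraint differently for different vehicles. The difficulty studied here comes from requiring a common price.

## III. CONNECTION WITH ELECTRICAL NETWORKS

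Throughout this section $\delta\le1$.

### A. Variational equilibria as fixed points

For a load forecast $v\in\mathbb R^n$, let $x(v)$ minimize over $\mathcal Q$ the strongly convex function

$$P_v(x)=\tfrac12\|s(x)\|_2^2+\sum_i\Big[\tfrac{\alpha^i}{2}\|x^i\|_2^2+\big(\alpha^iD+(\alpha^i-1)v\big)^\top x^i\Big].$$

Define $\mathcal T(v)=s(x(v))$.

*Lemma 2 (Fixed-point reformulation):* The VEs are the points $x(v)$ with $v=\mathcal T(v)$. Moreover, $\|x(v)-x(v')\|_2\le\delta\sqrt N\,\|v-v'\|_2$.

*Proof:* We have $\nabla P_v(x)=F(x)$ when $v=s(x)$. The Lipschitz bound follows because $P_v$ is strongly convex with modulus $1$. ■

Fix a face of $\mathcal Q$. Call a pair $(h,t)$, or a slot $t$, *tight* if (1), respectively (2), holds with equality on the whole face. The direction space $\mathcal V$ of the face consists of the vectors $\xi$ such that

- $\xi^i_t=0$ whenever $x^i_t$ is at a bound on the whole face;
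- $\sum_t\xi^i_t=0$ for every vehicle;
- $\sum_{i\in\mathcal N_h}\xi^i_t=0$ for tight $(h,t)$, and $s_t(\xi)=0$ for tight $t$.

Let $\langle\xi,\eta\rangle_\alpha=\sum_i\alpha^i\xi^{i\top}\eta^i+s(\xi)^\top s(\eta)$. For $u\in\mathbb R^n$, define $f\in\mathcal V$ and $\Phi(u)\in\mathbb R^n$ by

$$\langle f,\eta\rangle_\alpha=u^\top s(\eta)\quad\forall\eta\in\mathcal V,\qquad\qquad \Phi_t(u)=\textstyle\sum_i|f^i_t|. \tag{3}$$

*Lemma 3 (Dual estimate):* Let $1/p+1/p'=1$. Suppose that $\|\Phi(u)\|_{p'}\le\Lambda\|u\|_{p'}$ on every face and for every $u$. Then $\mathcal T$ is $\delta\Lambda$-Lipschitz in $\|\cdot\|_p$.

*Proof:* The minimizer of $P_v$ on the affine hull of a face is affine in $v$. Its linear part $\xi\in\mathcal V$ satisfies $\langle\xi,\eta\rangle_\alpha=-\sum_i(\alpha^i-1)v^\top\eta^i$ for all $\eta\in\mathcal V$. Writing $Tv=s(\xi)$, we obtain

$$|u^\top Tv|=|\langle f,\xi\rangle_\alpha|\le\delta\textstyle\sum_t|v_t|\,\Phi_t(u).$$

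Hence $\|T\|_p\le\delta\Lambda$. Each $x(v)$ minimizes $P_v$ on the affine hull of the smallest face containing it. So $\mathcal T$ is a continuous selection of finitely many affine maps with these linear parts. Along any segment it is piecewise affine, and the claim follows. ■

### B. The network of a face

We build a graph with one node per vehicle and two kinds of *slot nodes*: a *bus* for every slot $t$, and a node for every tight pair $(h,t)$. A bus is *free* if its slot is not tight.

Each coordinate $(i,t)$ that is not fixed at a bound is an edge. If $i\in\mathcal N_h$, this edge joins $i$ to $(h,t)$ when that pair is tight, and to bus $t$ otherwise. We read $f^i_t$ as the current from the slot node to the vehicle.

The Lagrange conditions for (3) read

$$\alpha^if^i_t=u_t-s_t(f)-\mu_t-\lambda_{h,t}-\nu_i,$$

where $\mu_t$ and $\lambda_{h,t}$ vanish unless the corresponding constraint is tight. Define potentials

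$$V(i)=\nu_i,\qquad V(t)=u_t-s_t(f)-\mu_t,\qquad V(h,t)=V(t)-\lambda_{h,t}.$$

The potential drop along an edge is then $\alpha^if^i_t$. Current is conserved everywhere except at free buses, and free bus $t$ injects $s_t(f)=u_t-V(t)$.

Since current flows strictly downhill, it decomposes into weighted simple paths from injecting buses to absorbing buses. A *leg* is the part of a path between two consecutive buses, and has the weight of its path. All vehicles on a leg belong to one transformer. A path has fewer than $n$ legs, and a leg contains fewer than $n$ vehicles.

*Lemma 4 (Level sets):* Let $u\ge0$ and $U(y)=\sum_t(u_t-y)_+$. Free buses and nodes that carry current have nonnegative potential. For every $y\ge0$:

(a) the paths that visit a node of potential above $y$ have total weight at most $U(y)$;

(b) $\sum_{t\text{ free}}(V(t)-y)_+\le U(y)$.

*Proof:* The net current leaving $\{V<0\}$ is nonpositive, while a free bus in this set would inject a positive current. So the set contains no free bus. Every path ends at a free bus, so it avoids the set too.

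A path in (a) starts at a free bus with $V(t)>y$, which injects at most $u_t-y$. For (b), the net current leaving $\{V>y\}$ is nonnegative, and equals the sum of $u_t-V(t)$ over the free buses in this set. ■

### C. Bounding the currents

An edge is *descending* if its current flows from its slot node $w$ to its vehicle $i$. It *covers* the level $y$ if $V(i)\le y<V(w)$. Its *power* is its current times its potential drop.

*Lemma 5 (Counting lemma):* Let $\mathcal E$ be a set of descending edges that meets at most $N'$ vehicles and has total power $\Pi$. Suppose that the edges of $\mathcal E$ covering any one level carry total current at most $J$. Let $\varphi_w$ be the current leaving slot node $w$ through $\mathcal E$. Then

$$\|\varphi\|_{3/2}\le(4N'J\,\Pi)^{1/3}.$$

*Proof:* Fix $w$. List its edges in $\mathcal E$ in order of decreasing drop $d_1\ge\dots\ge d_k$. Their currents satisfy $d_j/2\le f_j\le d_j$. If $\Pi_w$ is their power, the Cauchy–Schwarz inequality gives $\varphi_w^2\le k\,\Pi_w$.

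For each of the $N'$ vehicles, take the current on those edges at $w$ that cover the potential of that vehicle. Let $C_w$ be the sum of these $N'$ numbers. Edges $1,\dots,j$ cover the potential of the vehicle on edge $j$. By Chebyshev's sum inequality,

$$C_w\ge\sum_{j=1}^k(k-j+1)\frac{d_j}{2}\ge\frac k4\sum_{j=1}^k d_j\ge\frac k4\,\varphi_w .$$

Thus $\varphi_w^3\le4\,\Pi_wC_w$. Since $\sum_wC_w\le N'J$, a second use of Cauchy–Schwarz gives $\sum_w\varphi_w^{3/2}\le2\sqrt{\Pi N'J}$. ■

*Proposition 1:* On every face and for every $u$:

(i) $\|\Phi(u)\|_1\le2n^2\|u\|_1$;

(ii) $\|\Phi(u)\|_2\le\frac12\sqrt N\,\|u\|_2$;

(iii) $\|\Phi(u)\|_{3/2}\le50\,(Nn)^{1/3}\|u\|_{3/2}$;

(iv) without the grid cap, $\|\Phi(u)\|_{3/2}\le86\,N^{4/9}\|u\|_{3/2}$.

*Proof:* Taking $\eta=f$ in (3) gives $\|f\|_2^2\le u^\top s(f)-\|s(f)\|_2^2\le\|u\|_2^2/4$. Together with $\|\Phi\|_2^2\le N\|f\|_2^2$, this proves (ii).

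Since $f$ is linear in $u$, we have $\Phi(u)\le\Phi(u_+)+\Phi((-u)_+)$. We may therefore assume $u\ge0$, at the cost of a factor $2$ in (iii) and (iv) and at no cost in (i). The paths have total weight at most $U(0)=\|u\|_1$, and each has at most $2n^2$ edges. This proves (i).

For the remaining claims, let $z$ range over all integer powers of two, and put $U_z=U(z/2)$. Then

$$S:=\sum_z\sqrt z\,U_z\le\sum_tu_t\sum_{z<2u_t}\sqrt z\le5\|u\|_{3/2}^{3/2}. \tag{4}$$

Let $\mathcal E_z$ consist of the descending edges whose slot node has potential in $(z,2z]$. Such an edge is *long* if its vehicle has potential at most $z/2$, and *short* otherwise. By Lemma 4(a), the paths that meet $\mathcal E_z$ have total weight at most $U_z$. Let $\varphi^{\rm long}_t$ and $\varphi^{\rm short}_t$ be the total currents on the long and short edges of slot $t$, summed over all $z$.

*Step 1: long edges.* A path contains at most one long edge of $\mathcal E_z$, and each such edge carries at most $2z$. Since a slot has at most $N$ edges,

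$$\|\varphi^{\rm long}\|_{3/2}^{3/2}\le\sqrt N\sum_{\text{long edges}}(f^i_t)^{3/2}\le\sqrt N\sum_z\sqrt{2z}\,U_z=\sqrt{2N}\,S. \tag{5}$$

*Step 2: counting legs.* Along any path, the short edges of $\mathcal E_z$ have total drop at most $2z$. Their total power is therefore at most $2zU_z$. Let $J_{h,z}$ be the total weight of the legs in transformer $h$ that meet $\mathcal E_z$. We claim that

$$\textstyle\sum_hJ_{h,z}\le\Theta\,U_z, \tag{6}$$

with $\Theta=n$ in both models, and also with $\Theta=5N^{1/3}$ when there is no grid cap.

The first case holds because a path has fewer than $n$ legs. In the second case all buses are free, and the legs in question are of three kinds.

- Legs starting above $2z$. A path has at most one of these, so their weight is at most $U_z$.
- Legs starting with a long edge of $\mathcal E_z$. Their weight is also at most $U_z$.
- Legs starting with a short edge of $\mathcal E_z$. By Lemma 4(b), at most $2U_z/z$ buses lie above $z$. Apply Lemma 5 to the short edges of $\mathcal E_z$ that leave buses, with $N'=N$, $J=U_z$ and $\Pi\le2zU_z$. By Hölder's inequality, they carry at most
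$$(2U_z/z)^{1/3}(8NzU_z^2)^{1/3}=(16N)^{1/3}U_z.$$

Adding the three bounds proves (6).

*Step 3: short edges.* Consider the short edges of $\mathcal E_z$ at the vehicles of transformer $h$. Let $\Pi_{h,z}$ be their power, and let $N_{h,z}$ count the vehicles of $h$ with potential in $(z/2,2z]$. Then $\sum_{h,z}N_{h,z}\le2N$.

A leg covers each level at most once, so Lemma 5 applies with $J=J_{h,z}$. Also, the vehicles of $h$ meet at most one node for each slot. The triangle inequality, followed by Hölder's inequality in $h$ and then in $z$, gives

$$\begin{aligned}\|\varphi^{\rm short}\|_{3/2}&\le\sum_{z}\sum_h(4N_{h,z}J_{h,z}\Pi_{h,z})^{1/3}\\&\le\sum_z\Big(8\,\Theta\,zU_z^2\sum_hN_{h,z}\Big)^{1/3}\le2(2N\Theta)^{1/3}S^{2/3}.\end{aligned} \tag{7}$$

*Step 4: conclusion.* By (4), (5) and (7), the vector $\varphi=\varphi^{\rm long}+\varphi^{\rm short}$ satisfies $\|\varphi\|_{3/2}\le12(N\Theta)^{1/3}\|u\|_{3/2}$.

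We have $\Phi_t=2\varphi_t-s_t(f)$. Here $-s_t(f)$ is zero for tight $t$ and at most $V(t)$ for free $t$. Integrating Lemma 4(b) against $y^{-1/2}\,dy$ gives $\sum_{t\text{ free}}V(t)^{3/2}\le\sum_tu_t^{3/2}$. Hence

$$\|\Phi(u)\|_{3/2}\le25(N\Theta)^{1/3}\|u\|_{3/2}.$$

Restoring the factor $2$ and substituting the two values of $\Theta$ proves (iii) and (iv). ■

## IV. DISTRIBUTED CALCULATION BELOW THE THRESHOLD

The function $P_v$ is the potential of the game $\mathcal G(v)$ with feasible set $\mathcal Q$ and costs

$$\tfrac{\alpha^i-1}{2}\|x^i\|_2^2+\big(s(x)+\alpha^iD+(\alpha^i-1)v\big)^\top x^i .$$

This is a strongly monotone quadratic aggregative game, and its VE is $x(v)$. It can be solved in a decentralized way by the asymmetric projection algorithm [1, Theorem 2].

---

**Algorithm 1** Forecast iteration

**Initialization:** The operator chooses $v_0\in\mathbb R^n$.

**Iterate** for $k=0,1,\dots$:

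1. *Central:* broadcast $v_k$.
2. *Vehicles and operator:* solve $\mathcal G(v_k)$ approximately, obtaining $x_k$ with $\|x_k-x(v_k)\|_1\le4^{-k}$.
3. *Central:* set $v_{k+1}=s(x_k)$.

---

*Theorem 1:* Suppose that $\delta\le1/(200\,\Gamma(N,n))$, or that $\delta\le1/(4n^2)$. Then the game has a unique VE $x^*$. For some $p\in\{2,3,\infty\}$, Algorithm 1 satisfies

$$\|v_k-s(x^*)\|_p\le2^{-k}\big(\|v_0-s(x^*)\|_p+4\big),$$

and $x_k$ converges R-linearly to $x^*$. For rational data, $x^*$ can be computed exactly in polynomial time.

*Proof:* Use the part of Proposition 1 that corresponds to the smallest term in $\Gamma$, or part (i) under the second hypothesis. By Lemma 3, $\mathcal T$ is $\frac12$-Lipschitz in the dual norm $\|\cdot\|_p$. Banach's theorem and Lemma 2 give a unique VE.

The errors $e_k=\|v_k-s(x^*)\|_p$ obey $e_{k+1}\le e_k/2+4^{-k}$, which yields the stated bound. The Lipschitz bound in Lemma 2 transfers the convergence to $x_k$.

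On the smallest face containing $x^*$, the fixed-point equation is a linear system with the invertible matrix $\mathrm{Id}-T$. Hence $x^*$ has polynomial encoding length. Each $x(v_k)$ can be computed in polynomial time [15]. Rounding it within the tolerance of step 2 keeps all encoding lengths polynomial. After polynomially many iterations, continued fractions recover $x^*$ exactly [16]. ■

*Remark 2:* The condition $\delta\le1/(4n^2)$ does not involve $N$. For any fixed positive spread in this range, Theorem 1 applies to all population sizes, whereas monotonicity fails for the large populations of Lemma 1. The factor $1/2$ refers to outer iterations; the work in step 2 may depend on $N$.

*Remark 3:* Without the grid cap, $\mathcal Q$ is a product over transformers. Multiplying all slopes at one transformer by a positive constant then leaves the VEs unchanged. After this normalization, Theorem 1 restricts only the spread within each transformer.

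## V. CHARGING GAMES ABOVE THE THRESHOLD

We now make a charging game solve equations of the form

$$z_j=\operatorname{clip}\Big(o_j+\sum_{k\in\mathrm{In}(j)}\varsigma_{jk}G_kz_k\Big),\qquad j=1,\dots,M. \tag{8}$$

The *wiring* specifies, for each $j$, a set $\mathrm{In}(j)$ of one or two indices other than $j$, together with signs $\varsigma_{jk}=\pm1$. The construction will determine rational gains $G_k\ge2$ from the wiring. The rational offsets $o_j$ can then be chosen freely.

### A. The construction

Fix powers of two $b,r,q\ge1$ with $r\le b$. We allow $q>1$ only when the grid cap is present, and in that case require $r=b$. Set

$$a=b/r,\qquad\delta=\frac{40}{brq},$$

and assume $\delta\le1$. Below, $N$ and $n$ are upper bounds on the numbers of vehicles and slots used. Each index $j$ receives its own *module*.

*Slots.* Module $j$ has output slots $t_0,\dots,t_{2b-1}$, two *anchor* slots $e,e'$, and some junction slots. Split $\{t_b,\dots,t_{2b-1}\}$ into blocks $B^+_1(j),\dots,B^+_r(j)$ of size $a$. Split the other output slots in the same way into $B^-_1(j),\dots,B^-_r(j)$.

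*Chains.* A *segment* of module $j$ lists, for each $k\in\mathrm{In}(j)$ in turn, the blocks

$$B_1^+(k),\,B_1^-(k),\,\dots,\,B_r^+(k),\,B_r^-(k),$$

with $+$ and $-$ exchanged if $\varsigma_{jk}=-1$. For $\ell=1,\dots,2b-1$, chain $\ell$ is the sequence of *layers*

$$\{t_{\ell-1}\},\ \{e\},\ \text{segment},\ \text{junction},\ \text{segment},\ \dots,\ \text{segment},\ \{e'\},\ \{t_\ell\}.$$

It has $q$ segments, and each junction is a single new slot. Denote the layers by $S_0,S_1,\dots$. Fewer than $5rq$ layers lie between the anchors, and all of them have size $a$.

*Vehicles.* Between $S_{g-1}$ and $S_g$, place a group of $m_g$ identical vehicles with window $S_{g-1}\cup S_g$ and slope $\alpha_g$.

- The first two and last two groups have $m_g=b^2$. All others have $m_g=qr^2b$.
- The first group, the last group, and each group joining a pair $B^+_c(k),B^-_c(k)$ have $\alpha_g=1+\delta$. All others have $\alpha_g=1$.

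*Gains.* All chains of a module have the same *resistance*

$$R=\sum_g\frac{\alpha_g}{m_g}\Big(\frac1{|S_{g-1}|}+\frac1{|S_g|}\Big)\le\frac{16}{b^2}+5rq\cdot\frac{4}{a\,qr^2b}=\frac{36}{b^2}.$$

Let $\Delta$ be the tridiagonal matrix of order $2b-1$ with diagonal entries $2$ and adjacent entries $-1$. Put

$$A=R\,\mathrm{Id}+(1+\delta)\Delta,\qquad\iota=A^{-1}\mathbb 1,\qquad G_j=2\delta q\,\iota_b/a.$$

The matrix $A$ is positive definite with nonpositive off-diagonal entries, so $A^{-1}\ge0$ entrywise. The vector $y_\ell=\ell(2b-\ell)$ satisfies $\Delta y=2\cdot\mathbb 1$ and $y_\ell\le b^2$, hence $Ay\le40\cdot\mathbb 1$. Therefore $\iota\ge y/40>0$, and $G_j\ge\delta brq/20=2$.

*Local constraints.* Let $B$ be the largest of the numbers $2\iota_\ell$ and $|o_j|/\delta$, over all modules. Set

$$W=3NnB,\qquad Y=4N(N+4)W/\delta.$$

Let $w_i=\iota_\ell/b^2$ for the first group of chain $\ell$, and $w_i=W$ for all other groups. Set $\bar x^i=2w_i$ and $\theta^i=w_i|\mathcal W^i|$. In the *base profile* $x^0$, vehicle $i$ charges $w_i$ in every slot of its window.

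*Coupling constraints.* A *node* of a chain is an occurrence of a slot in one of its layers. Its load is the energy charged there by the adjacent groups. All nodes except the two ends are *inner*.

Cut each chain at its junctions, and let the vehicles of each piece form one transformer. The layers of a piece are pairwise disjoint. We can therefore cap every inner node at its base load, using (2) for junctions and (1) for the rest. All other capacities are chosen too large to bind. Then $x^0\in\mathcal Q$, and $\mathcal Q$ is a product over chains.

*Background demand.* Choose $D$ so that $D+s(x^0)$ equals $-Y$ at $e$, equals $-Y+o_j/\delta$ at $e'$, and vanishes on all other slots. Adding a constant to all entries of $D$ does not change the VEs, so $D$ can afterwards be made nonnegative.

### B. Equilibria of the construction

For $L\in\mathbb R^n$, let $x[L]$ be the unique minimizer over $\mathcal Q$ of

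$$\textstyle\sum_i\alpha^i\big(\tfrac12\|x^i\|_2^2+L^\top x^i\big). \tag{9}$$

The VEs are exactly the points $x[L]$ with $L=D+s(x[L])$. Let $p$ be obtained from $L$ by adding $Y$ on all anchor slots. Within a chain, let $\bar p_g$ be the average of $p$ on $S_g$.

*Lemma 6 (Response of a chain):*

(a) If $\|p\|_\infty\le(N+1)W$, then every inner node has its base load in $x[L]$. Relative to $x^0$, chain $\ell$ thus moves a net amount $I_\ell\in[-\iota_\ell,\iota_\ell]$ from $t_{\ell-1}$ to $t_\ell$.

(b) If $\|p\|_\infty\le B$, then $I_\ell$ is the projection onto $[-\iota_\ell,\iota_\ell]$ of

$$\frac1R\sum_g\alpha_g(\bar p_{g-1}-\bar p_g).$$

*Proof:* We work within one chain. Of the two groups at each anchor, the end group has slope $1+\delta$ and the other has slope $1$. Since every vehicle charges a fixed total, the terms of (9) containing $Y$ equal

$$\text{const}-Y\cdot(\text{load of the two anchor nodes})-\delta Y\cdot(\text{total load of all inner nodes}). \tag{10}$$

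(a) Suppose that an inner node is below its base load. No inner node is above its base load. A flow decomposition of $x^0-x[L]$ therefore contains a simple path that moves energy from an end node to the deficient node, and moves every coordinate it uses towards $x^0$.

A small step along this path is feasible. Per unit of energy, it lowers (10) by at least $\delta Y$. The path has at most $2N$ edges, and each remaining marginal cost has modulus at most $2(N+3)W$. So the rest of (9) rises by at most $4N(N+3)W<\delta Y$, contradicting optimality.

By conservation, every group now moves the same net amount $I_\ell$ from one layer to the next. The bounds of the first group give $|I_\ell|\le\iota_\ell$.

(b) By (a), the deviation $\xi=x[L]-x^0$ minimizes

$$\textstyle\sum_i\alpha^i\big(\tfrac12\|\xi^i\|_2^2+p^\top\xi^i\big) \tag{11}$$

subject to the local bounds and to zero net change at every vehicle and every inner node.

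Drop the bounds of all groups except the first. The minimizer of this relaxed problem has value at most $0$. By Cauchy–Schwarz, $\|\xi\|_\infty\le2\sqrt{2Nn}\,B\le W$. It thus satisfies the dropped bounds and solves the original problem.

Write $\xi=I_\ell\psi+\xi'$, where each vehicle of group $g$ has

$$\psi=-\frac1{m_g|S_{g-1}|}\ \text{ on }S_{g-1},\qquad\psi=\frac1{m_g|S_g|}\ \text{ on }S_g.$$

The vector $\psi$ satisfies the conservation constraints. The vector $\xi'$ sums to zero on each block formed by a group and an adjacent layer, and $\psi$ is constant on each such block. Hence (11) equals

$$\tfrac12RI_\ell^2-I_\ell\textstyle\sum_g\alpha_g(\bar p_{g-1}-\bar p_g)+(\text{a function of }\xi').$$

The identical vehicles of the first group act alike at the unique minimizer, and both of their layers are single slots. So $\xi'$ vanishes on this group, and its bounds reduce to $|I_\ell|\le\iota_\ell$. Minimizing over $I_\ell$ proves the claim. ■

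*Lemma 7 (Simulation):* The VEs are in bijection with the solutions of (8). The bijection is $z_j=I_b/\iota_b$, evaluated in module $j$.

*Proof:* Let $x$ be a VE and $L=D+s(x)$. Every coordinate of $x$ is within $W$ of $x^0$, so $\|p\|_\infty\le B+NW\le(N+1)W$. By Lemma 6(a), in each module

$$p_{t_\ell}=I_\ell-I_{\ell+1},\qquad p_e=0,\qquad p_{e'}=o_j/\delta,\qquad p=0\text{ at junctions}, \tag{12}$$

where $I_0=I_{2b}=0$. In particular $\|p\|_\infty\le B$, so Lemma 6(b) applies.

By (12), the entries of $p$ sum to $I_b$ over the blocks $B^+_c$ of a module, and to $-I_b$ over its blocks $B^-_c$. Write $\alpha_g=1+(\alpha_g-1)$ and telescope along chain $\ell$ of module $j$. With $z_k$ defined as in the statement, this gives

$$\sum_g\alpha_g(\bar p_{g-1}-\bar p_g)=-(1+\delta)(\Delta I)_\ell+E_j,\qquad E_j:=o_j+\sum_{k\in\mathrm{In}(j)}\varsigma_{jk}G_kz_k .$$

The equations of Lemma 6(b) for module $j$ are therefore the optimality conditions for

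$$\min\ \tfrac12I^\top AI-E_j\,\mathbb 1^\top I\qquad\text{subject to }-\iota\le I\le\iota .$$

Because $A\iota=\mathbb 1$, the unique minimizer is $I=\operatorname{clip}(E_j)\,\iota$. Thus $z$ solves (8). It also determines all $I_\ell$, hence $L$ and $x$.

Conversely, let $z$ solve (8). Put $I=z_j\iota$ in module $j$, and define $p$ and $L$ by (12). Then $\|p\|_\infty\le B$. By Lemma 6 and the same calculation, $x[L]$ has these values of $I$ and has base load at all inner nodes. Hence $L=D+s(x[L])$, and $x[L]$ is a VE. ■

*Remark 4 (Constant ratings):* The capacities $K^h_t$ can be made independent of $t$, as they are in [1]. The nodes capped by one transformer have at most four distinct base loads. Give the transformer a large constant rating. For each distinct load, add one inflexible vehicle with $\theta^i=\bar x^i|\mathcal W^i|$ that takes up the excess capacity in the corresponding slots. The added load is constant and is absorbed into $D$ and $K_t$.

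### C. Multiplicity and hardness

*Proposition 2:* In either model, suppose that $\Gamma(N,n)\ge2^{19}M^2$. For every wiring on $M$ indices there are gains $G_k\ge2$ such that, for all rational offsets, (8) is simulated as in Lemma 7 by a game with $N$ vehicles, $n$ slots, constant transformer ratings, and two slopes with spread

$$\delta\le2^{19}M^2/\Gamma(N,n).$$

The gains and the game are computable in time polynomial in $N$, $n$ and the length of the offsets.

*Proof:* Let $N_0=N/(32M)$ and $n_0=n/(32M)$. The hypothesis implies $N_0,n_0\ge1$. Including the vehicles of Remark 4, a module uses at most $8b^3+10q^2r^3b^2+8bq$ vehicles and $4bq$ slots. All modules therefore fit if

$$b^3\le N_0,\qquad q^2r^3b^2\le N_0,\qquad bq\le n_0. \tag{13}$$

Any remaining room is filled with idle vehicles and unused slots.

We first choose real parameters $b,r,q\ge1$ satisfying (13). If there is no grid cap, or if $n_0<N_0^{1/5}$, take

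$$q=1,\qquad b=\min\{n_0,N_0^{1/3}\},\qquad r=\min\{b,(N_0/b^2)^{1/3}\}.$$

Then $brq=\min\{n_0^2,(N_0n_0)^{1/3},N_0^{4/9}\}$. Otherwise put $k=\min\{n_0,N_0^{1/2}\}$ and take

$$b=r=(N_0/k^2)^{1/3},\qquad q=k/b.$$

Then $brq=\min\{(N_0n_0)^{1/3},N_0^{1/2}\}$. In each case $brq\ge\Gamma(N_0,n_0)\ge\Gamma(N,n)/(32M)^2$.

Rounding $b,r,q$ down to powers of two preserves all requirements and loses at most a factor $8$. Hence $\delta=40/(brq)\le2^{19}M^2/\Gamma(N,n)\le1$. All data come from polynomially many arithmetic operations and the solution of $A\iota=\mathbb 1$. ■

*Theorem 2:* The following hold in each of the two models, with only two slopes and with constant transformer ratings.

(a) If $\Gamma(N,n)\ge2^{21}$, some game with $N$ vehicles, $n$ slots and spread at most $2^{21}/\Gamma(N,n)$ has exactly three VEs.

(b) Fix rationals $\tau>0$ and $\varepsilon\in(0,1)$. Computing an exact VE is PPAD-hard on games with $n=\lceil N^\tau\rceil$ and spread at most $\Gamma(N,n)^{\varepsilon-1}$.

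*Proof:* (a) Apply Proposition 2 to $z_1=\operatorname{clip}(G_2z_2)$ and $z_2=\operatorname{clip}(G_1z_1)$. The solutions are $(0,0)$ and $\pm(1,1)$.

(b) We reduce from Pure-Circuit, which is PPAD-complete [14]. An instance has $M$ nodes, each of which is the output of exactly one gate. Each gate involves three distinct nodes. The task is to assign values in $\{0,1,\bot\}$ subject to two rules.

- A NOR gate has two inputs and one output. The output is $1$ if both inputs are $0$, and is $0$ if either input is $1$.
- A PURIFY gate has one input and two outputs. At least one output lies in $\{0,1\}$. If the input lies in $\{0,1\}$, both outputs equal it.

Read $z_j=-1$ as $0$, read $z_j=1$ as $1$, and read every other value as $\bot$. For a NOR gate with inputs $k,k'$ and output $j$, use

$$z_j=\operatorname{clip}\big(1-G_k(z_k+1)-G_{k'}(z_{k'}+1)\big).$$

For a PURIFY gate with input $k$ and outputs $j,j'$, use

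$$z_j=\operatorname{clip}\big(G_k(z_k+1)-1\big),\qquad z_{j'}=\operatorname{clip}\big(G_k(z_k-1)+1\big).$$

These equations have the form (8). Since all gains are at least $2$, they enforce the rules on inputs in $\{0,1\}$. In a PURIFY gate, moreover, $z_k\ge0$ forces $z_j=1$, and $z_k\le0$ forces $z_{j'}=-1$. So every solution of (8) solves the instance.

Finally, $\Gamma(N,\lceil N^\tau\rceil)\ge N^{\min\{2\tau,1/3\}}$. We can thus choose $N$ polynomial in $M$ with $\Gamma^\varepsilon\ge2^{19}M^2$. Proposition 2 completes the reduction. ■

### D. The resulting picture

Let $\delta^*(N,n)$ be the supremum of the numbers $\delta$ such that every game with $N$ vehicles, $n$ slots and spread at most $\delta$ has a unique VE.

*Corollary 1:* In either model, if $\Gamma(N,n)\ge2^{21}$, then

$$\frac1{200\,\Gamma(N,n)}\le\delta^*(N,n)\le\frac{2^{21}}{\Gamma(N,n)}.$$

*Proof:* Combine Theorems 1 and 2(a). ■

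The order of $\delta^*$ is therefore as follows.

| Horizon | Transformers only | Transformers and grid cap |
|---|---|---|
| $n\le N^{1/5}$ | $n^{-2}$ | $n^{-2}$ |
| $N^{1/5}\le n\le N^{1/3}$ | $(Nn)^{-1/3}$ | $(Nn)^{-1/3}$ |
| $N^{1/3}\le n\le N^{1/2}$ | $N^{-4/9}$ | $(Nn)^{-1/3}$ |
| $n\ge N^{1/2}$ | $N^{-4/9}$ | $N^{-1/2}$ |

By Lemma 1, the corresponding threshold for monotonicity is of order $N^{-1/2}$ throughout. Monotonicity gives the right order only when the grid cap is present and the horizon is at least of order $\sqrt N$.

## VI. CONCLUSIONS

For affine tariffs and disjoint transformer groups, we determined up to constants the spread of slopes that guarantees a unique variational equilibrium. When the horizon grows as a fixed power of the population size, the same exponent separates polynomial-time computation from PPAD-hardness.

The constants in Corollary 1 are far apart, and we have not optimized them. The hardness result concerns exact equilibria and uses charging windows that need not be intervals. The threshold for interval windows remains open, as does the complexity at spreads a large constant multiple of $1/\Gamma$.

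## REFERENCES

[1] D. Paccagnan, B. Gentile, F. Parise, M. Kamgarpour, and J. Lygeros, "Distributed computation of generalized Nash equilibria in quadratic aggregative games with affine coupling constraints," in *Proc. IEEE CDC*, 2016.

[2] Z. Ma, D. S. Callaway, and I. A. Hiskens, "Decentralized charging control of large populations of plug-in electric vehicles," *IEEE Trans. on Control Systems Technology*, vol. 21, no. 1, 2013.

[3] F. Facchinei and C. Kanzow, "Generalized Nash equilibrium problems," *4OR*, vol. 5, no. 3, 2007.

[4] D. Paccagnan, B. Gentile, F. Parise, M. Kamgarpour, and J. Lygeros, "Nash and Wardrop equilibria in aggregative games with coupling constraints," *IEEE Trans. on Automatic Control*, vol. 64, no. 4, 2019.

[5] G. Belgioioso and S. Grammatico, "Semi-decentralized generalized Nash equilibrium seeking in monotone aggregative games," *IEEE Trans. on Automatic Control*, vol. 68, no. 1, 2023.

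[6] J. B. Rosen, "Existence and uniqueness of equilibrium points for concave N-person games," *Econometrica*, vol. 33, no. 3, 1965.

[7] S. Hall, F. Dörfler, H. H. Nax, and S. Bolognani, "The limits of 'fairness' of the variational generalized Nash equilibrium," arXiv preprint, 2025.

[8] T. Harks and V. Timmermans, "Equilibrium computation in resource allocation games," *Mathematical Programming*, vol. 194, 2022.

[9] T. Harks, "Uniqueness, proximity, and scaling in atomic splittable polymatroid congestion games," arXiv:2611.25757, 2026.

[10] M. Klimm and P. Warode, "Complexity and parametric computation of equilibria in atomic splittable congestion games via weighted block Laplacians," in *Proc. ACM-SIAM SODA*, 2020.

[11] M. Hajiaghayi and M. Mahdavi, "Sharp complexity thresholds for network Cournot competition," arXiv:2611.24931, 2026.

[12] R. Cole, Y. Dodis, and T. Roughgarden, "Pricing network edges for heterogeneous selfish users," in *Proc. ACM STOC*, 2003.

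[13] S. Dafermos, "An iterative scheme for variational inequalities," *Mathematical Programming*, vol. 26, 1983.

[14] A. Deligkas, J. Fearnley, A. Hollender, and T. Melissourgos, "Pure-Circuit: Tight inapproximability for PPAD," *Journal of the ACM*, vol. 71, no. 5, 2024.

[15] M. K. Kozlov, S. P. Tarasov, and L. G. Khachiyan, "The polynomial solvability of convex quadratic programming," *USSR Computational Mathematics and Mathematical Physics*, vol. 20, no. 5, 1980.

[16] M. Grötschel, L. Lovász, and A. Schrijver, *Geometric Algorithms and Combinatorial Optimization*. Springer, 1988.
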